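# Tight MIP formulations of quasi-linear size for the periodic power-based unit commitment problem

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper gives an exact formulation of quasi-linear size for one slow- or quick-start unit over a periodic horizon, in which period $T$ is followed by period 1. The constraints are those whose convex hull Morales-España, Gentile and Ramos described for an open horizon: (1) generation limits, (2) constant minimum up and down times, and (3) startup and shutdown trajectories or capabilities. Ramping limits are not included. Closing the horizon destroys the integrality of their formulation, and the better of the two standard disjunctive repairs has worst-case size of order $T^{3/2}$. We prove that the periodic convex hull is the projection of a polyhedron with $O(T\log^8T)$ variables and constraints, uniformly in all unit data. This is optimal up to the logarithmic factor.

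**Keywords** Convex hull · Unit commitment (UC) · Extended formulation · Periodic horizon · Slow-start units · Quick-start units

## 1 Introduction

The unit commitment (UC) problem decides when generating units run and how much they produce. When a day or a week stands for a longer season, its schedule should be repeatable, so the last period is linked to the first. We call such a horizon *periodic*, and the usual one *open*.

For an open horizon, Morales-España, Gentile and Ramos [11] proved that $O(T)$ constraints describe the convex hull of the basic power-based operation of a unit. The same constraints do not suffice on a periodic horizon. Take $T=24$ and minimum up and down times of 4 hours. Set every commitment variable to $1/2$. Set the startup and shutdown variables to $1/2$ in hours 8, 16 and 24, and to zero elsewhere. All the commitment constraints hold. However, every schedule in a convex decomposition of this point would switch exactly three times, whereas a periodic schedule switches an even number of times.

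A few additional inequalities cannot repair this in general. When both minimum times equal 1, the periodic commitment polytope is the Boolean quadric polytope of a cycle, which has exponentially many facets [12]. A small exact formulation therefore needs additional variables.

Most polyhedral work on UC concerns open horizons. It covers minimum up and down times [15], maximum times and startup types [14], and ramping [10, 13]; see [6] for a recent account. The closest work on periodic horizons is by Kalinowski, Lidén and Waterer [9]. They give tight flow and disjunctive formulations for a commitment model that also allows maximum times.

Let $M$ be the sum of the two minimum times. A disjunction on the state at one instant has size $O(TM)$. A disjunction on the number of startups, following the idea of [2], has size $O(T^2/M)$. Both have order $T^{3/2}$ when $M\approx\sqrt T$, and we know of no better published bound.

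This paper extends the convex hull theorem of [11] to periodic horizons with only a polylogarithmic loss. **For all constant minimum up and down times, the periodic convex hull has an extended formulation of size $O(T\log^8T)$** (Theorems 1 and 2).

We first identify sufficient inequalities by adapting known arguments for circular matrices [2, 3, 5] and for flows on surfaces [4]. We then factor their slacks, following Yannakakis [16] and the communication viewpoint of [7]. The contribution is this factorization. Its repeated folding is in the spirit of reflection relations [8], and its comparison of integers through residues is a standard device.

Section 2 fixes the notation and Sect. 3 states the model. Section 4 contains the proofs. Section 5 compares formulation sizes, and Sect. 6 concludes.

## 2 Nomenclature

### 2.1 Definitions

An *extended formulation* of a polytope is a linear system whose solution set projects onto the polytope. Its *size* is the number of variables, equations and inequalities. We write $h^+=\max\{h,0\}$ and $[N]=\{0,\dots,N-1\}$. All constants in $O(\cdot)$ are absolute.

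### 2.2 Indexes and parameters

- $t$: period, always read modulo $T$ in the model.
- $TU,TD\ge1$: minimum up and down times.
- $\underline P\le\overline P$: minimum and maximum output.
- $SU,SD\ge\underline P$: startup and shutdown capabilities.
- $P_i^{SU},P_i^{SD}$: startup and shutdown trajectories, of durations $SU^D,SD^D$.
- $M=TU+TD$, $\;K=\lfloor T/M\rfloor$, $\;\Lambda=\lceil\log_2T\rceil$.

We assume $M\le T$, since otherwise the unit can never switch.

### 2.3 Decision variables

- $u_t,v_t,w_t$: binary commitment, startup and shutdown decisions.
- $p_t$: power above the minimum output.
- $\widehat p_t,e_t$: total power and energy.

## 3 Modeling the unit's periodic operation

### 3.1 Basic operating constraints

We impose the constraints of [11] for every $t$ modulo $T$:

$$0\le p_t\le(\overline P-\underline P)u_t-(\overline P-SD)w_{t+1}+(SU-\underline P)v_{t+1},\tag{1}$$

$$u_t-u_{t-1}=v_t-w_t,\qquad v_t,w_t\ge0,\tag{2}$$

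$$a_t:=u_t-\sum_{i=t-TU+1}^{t}v_i\ge0,\qquad b_t:=1-u_t-\sum_{i=t-TD+1}^{t}w_i\ge0.\tag{3}$$

A *schedule* is an integral, hence binary, solution of (2)–(3).

### 3.2 Slow- and quick-start units

A slow-start unit has $SU=SD=\underline P$ and

$$\widehat p_t=\underline P(u_t+v_{t+1})+p_t+\sum_{i=1}^{SU^D}P_i^{SU}v_{t-i+SU^D+2}+\sum_{i=2}^{SD^D+1}P_i^{SD}w_{t-i+2},\qquad e_t=\frac{\widehat p_{t-1}+\widehat p_t}{2}.\tag{4}$$

For a quick-start unit, the two sums in (4) are omitted.

The periodic model contains the open one. For $T>\max\{TU,TD\}$, take $T+2M$ periods, pass to the face $v_{T+1}=w_{T+1}=0$, and project onto the variables $(u,v,p)$ of [11]. Every open schedule arises, because its first and last runs can be prolonged into the extra periods.

## 4 Convex hull proof

We first represent schedules as lattice paths and find inequalities that describe their convex hull. We then factor the slacks of these inequalities. Finally, we add the power and energy variables.

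**Definition 1** Let $\mathcal R_T$ be the polytope defined by (2)–(3), and let $\mathcal C_T$ be the convex hull of the schedules.

### 4.1 Schedules as lattice paths

From (2)–(3),
$$a_{t-1}+v_{t-TU}=a_t+w_t,\qquad b_{t-1}+w_{t-TD}=b_t+v_t.$$
Thus $f=(a,b,v,w)$ is a circulation in the network with nodes $U_t,D_t$ and arcs
$$a_t:U_t\to U_{t+1},\quad b_t:D_t\to D_{t+1},\quad v_t:D_t\to U_{t+TU},\quad w_t:U_t\to D_{t+TD}.$$
Define the number of startups and the *mass* of a circulation by
$$j(f)=\sum_tv_t=\sum_tw_t,\qquad |f|=\frac1T\Big(\sum_t(a_t+b_t)+Mj(f)\Big).$$

The points of $\mathcal R_T$ are exactly the nonnegative circulations of mass 1. For the converse direction, recover $u$ from the first equation in (3). Conservation gives (2). It also shows that $a_t+b_t$ plus the two sums in (3) is independent of $t$, so this quantity equals its average $|f|=1$.

Let $(\xi,2i)\in\mathbb Z^2$ represent $D_{\xi+iM}$, and let $(\xi,2i+1)$ represent $U_{\xi+iM+TU}$. The arcs $a,b$ point east and the arcs $v,w$ point north. The network is the square grid modulo the translations $(T,0)$ and
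$$\varepsilon=(M,-2).$$

Every directed cycle has positive integer mass, so a schedule is a single cycle. If it has $j$ startups, then $0\le j\le K$, and every such $j$ occurs. The schedule lifts to an infinite north-east path that is invariant under $(T,0)-j\varepsilon$. Each period of this path has $T-jM$ east steps and $2j$ north steps.

**Lemma 1** *If $f\in\mathcal R_T$ and $j(f)$ is an integer, then $f\in\mathcal C_T$.*

*Proof* Choose $V_t$, $t\in\mathbb Z$, with $V_t-V_{t-1}=v_t$, and put $V'_t=V_t-u_t$. The constraints say that both sequences are nondecreasing and that
$$V'_t\le V_{t-TU},\qquad V_t\le V'_{t-TD}+1.$$
Both sequences increase by the integer $j(f)$ over $T$ periods. Applying $\lfloor\,\cdot+\theta\rfloor$ to every entry preserves these properties and gives a schedule. The average of these schedules over $\theta\in[0,1)$ is $f$. ∎

### 4.2 Inequalities for the convex hull

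**Definition 2** A *height function* is a map $H:\mathbb Z^2\to\mathbb Z$ such that, for all $z$,
$$H(z+(0,1))\le H(z)\le H(z+(1,0))\le H(z+(0,1))+1,$$
$$H(z+(T,0))=H(z)+c,\qquad H(z+\varepsilon)=H(z)+q,$$
where $c=qk+r$ with integers $0\le k<K$ and $0<r<q$. Let $A_H(f)$ be the total flow on the arcs along which $H$ increases.

**Proposition 1** *The polytope $\mathcal C_T$ consists of the points $f\in\mathcal R_T$ with $j(f)\le K$ and*
$$A_H(f)-r\big(k+1-j(f)\big)\ge0\quad\text{for every height function }H.\tag{5}$$

*Proof* Along one period of a schedule, $H$ changes by $c-qj$. Hence the left side of (5) is at least
$$s_0:=(c-qj)^+-r(k+1-j)=\begin{cases}(q-r)(k-j),&j\le k,\\ r(j-k-1),&j\ge k+1.\end{cases}\tag{6}$$
This proves validity.

Now let $f\in\mathcal R_T\setminus\mathcal C_T$ with $j(f)\le K$. By Lemma 1, $j(f)=k+\mu$ with an integer $0\le k<K$ and $0<\mu<1$. We construct a violated inequality (5).

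*Closed walks.* Consider walks between adjacent grid squares, modulo the two translations. Call the steps N and W positive, and the steps E and S negative. For a closed walk and a circulation $g$, let $A(g)$ and $B(g)$ be the sums of $g$ over the arcs crossed by positive and negative steps, respectively. Write the displacement of the lifted walk as $q(T,0)-c\varepsilon=(qT-cM,2c)$.

By conservation, $A(g)-B(g)$ is the increment of a potential on the squares of the plane. This potential has periodic differences, so the increment depends only on the displacement. Averaging over the $2T$ translates of the walk gives
$$A(g)-B(g)=\frac{2c\,(T|g|-Mj(g))-(qT-cM)\,2j(g)}{2T}=c|g|-qj(g).\tag{7}$$

*A negative walk exists.* Let $g_0$ be $\mu$ times a schedule with $k+1$ startups. For a function $\phi$ on the $2T$ squares, define on each arc
$$g=g_0+\phi(\text{left square})-\phi(\text{right square}).$$
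The boundary of a square has zero mass and zero startups. So $g$ is a circulation with $|g|=\mu$ and $j(g)=\mu(k+1)$. If $0\le g\le f$, then Lemma 1 applies to both $g/\mu$ and $(f-g)/(1-\mu)$, and $f\in\mathcal C_T$.

The difference constraints $0\le g\le f$ on $\phi$ are therefore infeasible. Hence some closed walk has negative length, where positive steps have length $g_0$ and negative steps have length $f-g_0$. By (7), its length is
$$B(f)-\mu\big(q(k+1)-c\big)=A(f)-(1-\mu)(c-qk).\tag{8}$$
Thus $qk<c<q(k+1)$, and both coordinates of the displacement are positive. In particular, the walk has both N and E steps.

*Its shape.* Choose a negative closed walk with the fewest steps. It visits no square twice. Divide it cyclically into maximal runs of positive or negative steps. By (8), permuting the steps of a run preserves the length. Adjacent runs cannot contain opposite steps, since we could bring these together and delete them without increasing the length.

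If a run contains W, its neighbors therefore consist only of S. If a run contains S, its neighbors consist only of W. Either case would propagate around the walk and exclude E. So the walk has only N and E steps.

Give increment $+1$ to the crossed east arcs, $-1$ to the crossed north arcs, and 0 to the other arcs. Each square is entered as often as it is left, so these are the increments of a function $H$. The difference $H(z+(1,0))-H(z+(0,1))$ counts the visits to one square and is at most 1. Applying (7) to schedules with zero and one startup shows that the periods of $H$ are $c$ and $q$. So $H$ is a height function, and (8) says that $f$ violates (5). ∎

### 4.3 Triangles

A function of a schedule $\gamma$ and a height function $H$ has *cost at most $C$* if it can be written as
$$\sum_{i=1}^{C}\varphi_i(\gamma)\psi_i(H),\qquad\varphi_i,\psi_i\ge0.$$
Costs add under sums and under partitions of the set of schedules.

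Suppose that a nonnegative function depends on $\gamma$ only through a *label* that has $C$ possible values and is defined independently of $H$. Then its cost is at most $C$. The same bound holds if we sum this function over several labels extracted from $\gamma$: let $\varphi_i$ count the occurrences of label $i$.

Our aim is to bound the cost of the slack in (5). Call a map $[N]\to\mathbb Z$ a *staircase* if all its increments are 0 or 1. For three staircases, define the *defect*
$$\Delta(x)=\big(H_1(x_1)-H_0(x_0)\big)^++\big(H_2(x_2)-H_1(x_1)\big)^+-\big(H_2(x_2)-H_0(x_0)\big)^+.$$
The obvious label $x$ has $N^3$ values. The next lemma reduces the cost to $O(N^2\log N)$ and also controls the effect of rounding. Throughout, $\kappa$ and $\lambda$ are powers of two, and $x^\kappa=\kappa\lfloor x/\kappa\rfloor$ coordinatewise.

**Lemma 2** *Let $N\ge2$ be a power of two. There are $O(\log N)$ maps $\pi_g$ on $[N]^3$, including the three projections onto two coordinates, with the following property. For any three staircases we can write $\Delta=\sum_gF_g$ so that, for all $\kappa<N$:*

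1. *$F_g\ge0$, and $F_g(x)$ depends on $x$ only through $\pi_g(x)$;*
2. *$|F_g(x^\kappa)-F_g(x^{2\kappa})|\le32\kappa$;*
3. *the pair $(\pi_g(x^\kappa),\pi_g(x^{2\kappa}))$ takes $O(N^2/\kappa^2)$ values.*

*Proof* For an integer level $\theta$, put $\sigma_i=\mathbf 1[H_i(x_i)\ge\theta]$. Then $\Delta(x)$ counts the levels with $\sigma_0=\sigma_2\ne\sigma_1$.

If some $\sigma_i$ is constant on $[N]$, the level contributes a function of the other two coordinates. Assign it to that projection. Properties 1–3 hold for these three terms, since moving one coordinate by $\kappa$ affects at most $\kappa$ levels.

For the remaining levels, $\sigma_i=\mathbf 1[x_i\ge y_i]$, where $1\le y_i<N$ and $y_i$ increases strictly with $\theta$. From now on, replace $x_1$ by $N-1-x_1$ and $y_1$ by $N-y_1$. This reflection preserves dyadic intervals, and the rounded points $x^\kappa$ now lie in a translate of $\kappa\mathbb Z^3$. A level is counted exactly when $0$ does not belong to
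$$I=\Big(\min_i(x_i-y_i),\ \max_i(x_i-y_i)\Big].$$

For $\lambda\le N$ put $Z^\lambda=\lfloor x/\lambda\rfloor-\lfloor y/\lambda\rfloor$. Call the level *$\lambda$-close* if $\max Z^\lambda-\min Z^\lambda\le2$. We use two facts.

- Since $Z^\lambda-2Z^{2\lambda}\in\{-1,0,1\}^3$, a $\lambda$-close level is $2\lambda$-close, and a $2\lambda$-close level has $\max Z^\lambda-\min Z^\lambda\le6$.
- Since $|x_i-y_i-\lambda Z_i^\lambda|<\lambda$, an integer $\mu$ with $\lambda\mu\in I$ lies in $[\min Z^\lambda,\max Z^\lambda]$. Call the integers of this interval *candidates*.

Let $\chi_\lambda=1$ if the level is $\lambda$-close and $I$ contains no multiple of $4\lambda$, and let $\chi_\lambda=0$ otherwise. As $Z^N=0$, the contribution of the level is
$$\chi_N=\chi_1+\sum_{\lambda<N}(\chi_{2\lambda}-\chi_\lambda).$$

Both $\chi_\lambda$ and $\chi_{2\lambda}$ are unchanged when $(8\lambda,8\lambda,8\lambda)$ is added to $x$. Fix the *class* of $\lfloor x/\lambda\rfloor$ modulo multiples of $(8,8,8)$. For a candidate $\mu$, the bit $\sigma_i'=\mathbf 1[x_i-y_i\ge\lambda\mu]$ is then fixed if $Z_i^\lambda\ne\mu$. Otherwise it equals $\mathbf 1[x_i\bmod\lambda\ge y_i\bmod\lambda]$. The class determines which of three cases holds.

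- *The level is not $2\lambda$-close.* Then $\chi_{2\lambda}-\chi_\lambda=0$.
- *The level is $\lambda$-close.* At most one candidate is divisible by 4. The difference is zero unless this candidate is $4$ modulo $8$, in which case it equals $\frac12\sum_{i<i'}\mathbf 1[\sigma'_i\ne\sigma'_{i'}]$.
- *The level is $2\lambda$-close but not $\lambda$-close.* At most one candidate is divisible by 8. If there is none, the difference is 1. Otherwise it is $\mathbf 1[\sigma_0'=\sigma_1'=\sigma_2']$. One of these bits is fixed, because the coordinates of $Z^\lambda$ are not all equal.

In every case the difference is a sum of three functions with values in $[0,1]$, each depending on the class and on two of the bits. Sum these over the levels. For each $\lambda$ and each pair of coordinates we obtain a term $F_g$, whose label $\pi_g$ consists of the class and the two residues modulo $\lambda$. The sum of the $\chi_1$ is one further term, labeled by the class at $\lambda=1$. This proves property 1.

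For property 2, only $2\lambda$-close levels contribute to a term of scale $\lambda$. For these levels, $y_0-y_1$ and $y_2-y_1$ lie in open intervals of length $16\lambda$ determined by $x$. As the level increases, $y_0$ and $y_2$ increase strictly and $y_1$ decreases strictly. Hence each coordinate of these vectors $y$ takes distinct values among $16\lambda$ consecutive integers.

It follows that $0\le F_g\le16\lambda$, which settles the case $\kappa\ge\lambda$. If $\kappa<\lambda$, then $x^\kappa$ and $x^{2\kappa}$ have the same value of $\lfloor\cdot/\lambda\rfloor$. The contribution of a level changes only if one of two coordinates of $y$ lies in a given set of at most $\kappa$ residues modulo $\lambda$. There are at most $32\kappa$ such levels.

For property 3, a class is specified by two coordinate differences and one residue modulo 8. On the points $x^\kappa$ there are $O(N^2/\max\{\kappa,\lambda\}^2)$ classes and $\max\{1,\lambda/\kappa\}^2$ pairs of residues. Finally, $\pi_g(x^{2\kappa})$ is determined by $\pi_g(x^\kappa)$ and by $x^\kappa-x^{2\kappa}$, which has eight possible values. ∎

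### 4.4 Polygons

We will shorten a lifted schedule to a polygon. Each vertex is given by a position in $[N]$ and a multiple of $\varepsilon$. The differences between these multiples are called *windings*.

Recording exact positions together with exact windings is too costly. We therefore record windings modulo $L\kappa$ when positions are known to precision $\kappa$. The resulting errors occur only when the inequality has enough slack to absorb them.

**Lemma 3** *Let $N\ge2$ be a power of two, $m\ge1$ and $\ell\ge2$, with $\log N$, $\log m$ and $\ell$ all $O(\Lambda)$. Divide $1,\dots,m\ell$ into $m$ consecutive blocks of length $\ell$. Suppose that:*

*(a) each height function gives staircases $H_0,\dots,H_{m\ell}$ on $[N]$ with $H_{m\ell}=H_0+c$, and, if $m>1$, each $H_{s\ell}$ varies by at most $q$;*

*(b) each schedule under consideration gives positions $x_0,\dots,x_{m\ell}\in[N]$ with $x_{m\ell}=x_0$, and integers $W_1,\dots,W_m$ with sum $-j$, where each $W_s$ belongs to a fixed set of $O(N)$ values;*

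*(c) for the indexes $i$ of block $s$ there are fixed maps $\omega_i:\mathbb Z\to\mathbb Z$ whose sum is the identity, and each takes at most two values on that set.*

*Put $h_i=H_i(x_i)-H_{i-1}(x_{i-1})+q\,\omega_i(W_s)$. Then*
$$S(x)=\sum_ih_i^+-r(k+1-j)$$
*has cost $O(mN^2\Lambda^8)$.*

*Proof* All identities and inequalities below hold for arbitrary $W\in\mathbb Z^m$, with $j=-\sum_sW_s$.

*Step 1: an exact decomposition.* Regard $0,\dots,m\ell$ as the vertices of a polygon, in which side $i$ has winding $\omega_i(W_s)$ and rise $h_i$. The winding and the rise of a chord are the sums over the sides that it spans.

Triangulate each block by a fan. Join the blocks along a balanced binary tree whose leaves are the blocks. Each tree node $\nu$ is a chord, with winding $W_\nu$ and rise $h_\nu$, and each inner node gives one triangle. Say that a fan triangle is *controlled* by its leaf, and the triangle of an inner node by its two children. By telescoping, $S$ is the sum of the triangle defects and the number $s_0$ in (6).

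For a node $\nu$ with ends $i<i'$, define its *mismatch*
$$d_\nu=W_\nu+\lfloor H_{i'}(0)/q\rfloor-\lfloor H_i(0)/q\rfloor.$$
The mismatch of an inner node is the sum of those of its children. If $m>1$, assumption (a) gives $|h_\nu-qd_\nu|<2q$.

For an inner node $\nu$ with children $\nu',\nu''$, put $\beta_\nu=d_{\nu'}^++d_{\nu''}^+-d_\nu^+$. If $\beta_\nu\ge6$, write its defect as
$$q(\beta_\nu-6)+(h_{\nu'}^+-qd_{\nu'}^++2q)+(h_{\nu''}^+-qd_{\nu''}^++2q)+(qd_\nu^+-h_\nu^++2q).$$
The last three terms are nonnegative functions of two positions, and they have properties 1–3 of Lemma 2. Use them as the three projection terms of this triangle and set its other terms to zero. Decompose all other defects by Lemma 2, applied to staircases shifted by constants. Letting $g$ run over the terms of all triangles, we obtain
$$S(x)=\sum_gF_g(x)+\Theta,\qquad\Theta=s_0+q\sum_\nu(\beta_\nu-6)^+.\tag{9}$$

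*Step 2: large mismatches force a large $\Theta$.* Put $\zeta_\nu=(|d_\nu|-6\,\mathrm{depth}(\nu)-1)^+$. The mismatch of the root is $k-j$ or $k-j+1$, so $\zeta_{\rm root}\le s_0$ by (6). Moreover,
$$\zeta_{\nu'}+\zeta_{\nu''}\le\zeta_\nu+2(\beta_\nu-6)^+.$$
Indeed, if the two mismatches have the same sign, their absolute values add up to $|d_\nu|$. Otherwise these absolute values are $\beta_\nu$ and $|d_\nu|+\beta_\nu$.

Thus the $\zeta_\nu$ at any one depth sum to at most $2\Theta$. Let $L=C_0\Lambda^3$, where $C_0$ is a sufficiently large integer constant. Then $|d_\nu|\ge L/4$ implies $|d_\nu|\le2\zeta_\nu$, so
$$\sum_{\nu:\,|d_\nu|\ge L/4}|d_\nu|\le O(\Lambda)\,\Theta,\tag{10}$$
with a constant independent of $C_0$.

*Step 3: replacing windings by residues.* For $\kappa\le N$, define the *apparent winding* $W_\nu^\kappa$ as the integer congruent to $W_\nu$ modulo $L\kappa$ whose mismatch lies in $[-L\kappa/2,L\kappa/2)$. It equals $W_\nu$ when $|d_\nu|<L\kappa/2$.

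Evaluate each triangle with the apparent windings of its controlling nodes, and call the resulting terms $F_g^\kappa$. The sum of the defects can now fail to telescope at two kinds of chords:

- a side $i$, which has the two windings $\omega_i(W_s)$ and $\omega_i(W_s^\kappa)$;
- a non-root inner node $\nu$, which has the two windings $W_{\nu'}^\kappa+W_{\nu''}^\kappa$ and $W_\nu^\kappa$.

For such a chord $e$, let $J_e^\kappa$ be $h_e^+$ computed with the first winding minus $h_e^+$ computed with the second. This term is controlled by the leaf $s$ or by $\nu',\nu''$, respectively. The rise of the root does not depend on $x$. Hence
$$S(x)=\sum_gF_g^\kappa(x)+\sum_eJ_e^\kappa(x)+(\text{a term independent of }x).\tag{11}$$

Put $E_g^\kappa=\min\{F_g^\kappa(x^\kappa),32(\kappa-1)\}$. For $\kappa<N$, define
$$G_g^\kappa=F_g^\kappa(x^\kappa)-F_g^\kappa(x^{2\kappa})-E_g^\kappa+E_g^{2\kappa},\qquad G_e^\kappa=J_e^\kappa(x^\kappa)-J_e^\kappa(x^{2\kappa}).$$
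Each of these numbers is at least $-64\kappa$.

Call $G_g^\kappa$ *irregular* if a controlling node has $W_\nu^\kappa\ne W_\nu^{2\kappa}$. Call $G_e^\kappa$ irregular if the two windings of $e$ differ. In both cases some controlling node has $|d_\nu|\ge L\kappa/4$. A regular $G_e^\kappa$ is zero. A regular $G_g^\kappa$ equals
$$\big(F_g^\kappa(x^\kappa)-32(\kappa-1)\big)^+-\big(F_g^\kappa(x^{2\kappa})-32(2\kappa-1)\big)^+,$$
which is nonnegative by property 2.

Add a penalty of $64\kappa$ to every irregular term. Denote the resulting nonnegative terms, regular or not, by $\widehat G$, and the total penalty by $\Pi$. Apply (11) to each difference $S(x^\kappa)-S(x^{2\kappa})$. Since $x^1=x$, $x^N=0$ and $E_g^1=0$, we obtain
$$S(x)=\sum\widehat G+Y,\qquad Y=S(0)-\sum_gE_g^N-\Pi.\tag{12}$$

A term $\widehat G$ of scale $\kappa$ depends on the schedule only through:

- a position label with $O(N^2/\kappa^2)$ values;
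- the controlling windings modulo $2L\kappa$;
- for a side, the value $\omega_i(W_s)$, for which there are two possibilities.

Over all scales, there are $O(m\Lambda^2)$ terms with two controlling nodes, each of cost $O(L^2N^2)$. There are $O(m\Lambda^3)$ terms with one controlling node, each of cost $O(LN^2)$. Their total cost is $O(mN^2\Lambda^8)$.

*Step 4: the remainder.* We first show that $Y\ge0$. By (9),
$$Y=\Theta+\sum_g\big(F_g(0)-E_g^N\big)-\Pi.$$
A bracket is nonnegative if the controlling apparent windings at scale $N$ are the true ones. Otherwise it is at least $-32N$, and a controlling node has $|d_\nu|\ge LN/2$.

Charge each negative bracket and each penalty to a controlling node with $|d_\nu|\ge L\kappa/4$, where $\kappa$ is the scale concerned. A node controls $O(\Lambda^2)$ terms per scale. The scales charged to $\nu$ sum to at most $8|d_\nu|/L$. By (10), the total charge is $O(\Lambda^3/L)\,\Theta$, which is at most $\Theta$ for large $C_0$. Hence $Y\ge0$ for every $W$.

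Next, $Y$ is a sum of one function $Y_s(W_s)$ for each leaf and one function $Y_\nu$ for each inner node. The latter depends only on $W_{\nu'}$ and $W_{\nu''}$ modulo $LN$. For an attainable residue of $W_\nu$ modulo $LN$, let $Y_\nu^*$ be the minimum of the sum of these functions over the subtree of $\nu$. The minimum is taken over leaf windings from the sets in (b) that give this residue. Then
$$Y=\sum_{\text{leaves}}(Y_s-Y_s^*)+\sum_{\text{inner nodes}}(Y_\nu+Y_{\nu'}^*+Y_{\nu''}^*-Y_\nu^*)+Y_{\rm root}^*.$$
The brackets are nonnegative by definition of the minima, and the last term is nonnegative because $Y\ge0$. Each term has a label with $O(L^2N^2)$ values. So $Y$ has cost $O(mN^2\Lambda^6)$, and (12) proves the lemma. ∎

### 4.5 The formulation

**Theorem 1** *For all $TU,TD\ge1$ with $TU+TD\le T$, the polytope $\mathcal C_T$ has an extended formulation of size $O(T\log^8T)$.*

*Proof* Every schedule uses exactly one of the $M+2$ arcs that span a fixed instant between two periods. With that arc fixed, the schedules are the paths of an acyclic network of size $O(T)$. The convex hull of a union of polytopes has a formulation whose size is of the order of the sum of their sizes [1]. This gives size $O(TM)$ and settles the case $M\le3$.

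Assume $M\ge4$ and put $n=M-2\ge M/2$. We show that the slack in (5) has cost $O(T\Lambda^8)$.

*Coordinates.* Write the point $(\xi,\rho)$ as $\langle\delta,\rho\rangle$, where $\delta=\xi+\rho$. Then $\varepsilon=\langle n,-2\rangle$, and every step of a path increases $\delta$ by 1. The function $\tau=\delta+n\rho/2$ is invariant under $\varepsilon$. It increases by 1 or $M/2$ in each step and by $T$ in each period.

A *fence* is a finite sequence of points with steps $\langle0,-1\rangle$ or $\langle1,0\rangle$. By Definition 2, a height function is a staircase along every fence. We extend such a staircase by a constant when a longer domain is needed. Consider the triangles whose vertices lie on three fixed fences of $O(N')$ points, up to a common multiple of $\varepsilon$. By Lemma 2, any sum of their defects extracted from a schedule has cost
$$O(N'^2\Lambda).\tag{13}$$

*Blocks.* We choose a number $m$ and a fence $\Gamma$, and set $t_s=\lfloor sT/m\rfloor$ and $\Gamma_s=\Gamma+\langle t_s,0\rangle$.

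If $T\ge4M^2$, take $m=\lfloor T/(4M^2)\rfloor$ and
$$\Gamma=\big(\langle0,2\rangle,\langle0,1\rangle,\langle0,0\rangle,\langle1,0\rangle,\dots,\langle n-1,0\rangle\big).$$
One more step leads to $\langle0,2\rangle+\varepsilon$, so $H$ varies by at most $q$ on each $\Gamma_s$. Every infinite north-east path meets $\Gamma+\mathbb Z\varepsilon$ at its first point with $\rho+2\lfloor\delta/n\rfloor\ge0$. By translation, every such path meets each $\Gamma_s+\mathbb Z\varepsilon$.

If $T<4M^2$, take $m=1$ and let $\Gamma$ consist of the points $\langle0,\rho\rangle$ with $0\le\rho<2T/n$. On schedules with $j=K$ the slack is $A_H+r(K-k-1)$, which has cost $O(T)$. So in this case we consider only $j<K$. The path then has $T-jn>n$ consecutive points with $0\le\tau<T$. One of them has $\delta$ divisible by $n$, and it lies in $\Gamma+\mathbb Z\varepsilon$.

In both cases choose path points $z_s\in\Gamma_s+\Omega_s\varepsilon$ for $s<m$. Put $z_m=z_0+(T,0)-j\varepsilon$, $\Omega_m=\Omega_0-j$ and $W_s=\Omega_s-\Omega_{s-1}$. The $W_s$ sum to $-j$.

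Between $z_{s-1}$ and $z_s$, the function $\tau$ stays in a fixed interval. Its length is $O(M^2)$ in the first case and $O(T)$ in the second. The points of this part of the path with $\delta$ divisible by $n$ therefore lie in $\Phi_s+\mathbb Z\varepsilon$, where $\Phi_s$ is a fixed fence on the line $\delta=0$ with $O(\min\{M,K\})$ points. Choose a power of two $N\ge2$ of order $\min\{M,K\}$ that bounds the sizes of all $\Gamma_s$ and $\Phi_s$. Then
$$N=O(M),\qquad mMN=O(T).\tag{14}$$

*The polygon.* Let $z_s'$ and $z_s''$ be the path points with
$$\delta(z_s')=n\big(\Omega_{s-1}+\lceil t_{s-1}/n\rceil+1\big),\qquad\delta(z_s'')=n\big(\Omega_s+\lfloor t_s/n\rfloor\big).$$
The first is at most $2n$ steps after $z_{s-1}$, and the second is at most $2n$ steps before $z_s$. They are $nW_s'$ steps apart, where
$$W_s'=W_s+\lfloor t_s/n\rfloor-\lceil t_{s-1}/n\rceil-1.$$
This number is nonnegative. In the first case the block has at least $(4M^2-n)/(M/2)>4n$ steps. In the second case $W_1'=\lfloor T/n\rfloor-j-1$ and $j<K$. Also $W_s'=O(N)$ and $W_s'<2^\Lambda$.

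Cut the path from $z_s'$ to $z_s''$ into $\Lambda$ parts according to the binary expansion of $W_s'$. Part $i$ has $0$ or $2^in$ steps. Together with the two end parts, this gives $\ell=\Lambda+2$ sides per block, with all inner vertices in $\Phi_s+\mathbb Z\varepsilon$.

Let $x_i$ be the position of vertex $i$ on its fence, and let $H_i$ be the restriction of $H$ to that fence. The end sides have the constant windings $\lceil t_{s-1}/n\rceil+1$ and $-\lfloor t_s/n\rfloor$. Each other side has winding $0$ or a fixed power of two. For values of $W_s$ that do not occur, define the $\omega_i$ arbitrarily with the required sum. The assumptions of Lemma 3 hold, and $h_i$ is the change of $H$ along side $i$. By (14), $S$ has cost $O(T\Lambda^8)$.

*From the path to the polygon.* The number $A_H$ is the sum of the positive increments of $H$ over one period. Hence the slack in (5) equals $S$ plus the defects in any triangulations of the parts of the path that the sides replace.

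Halve each part of $2^in$ steps repeatedly until its pieces have $n$ steps. For fixed $s$ and fixed length, the triangles lie on three fixed translates of $\Phi_s$, up to a multiple of $\varepsilon$. By (13), they cost $O(N^2\Lambda^2)$ per block in total.

Three families of pieces remain in block $s$: the first end part, the last end part, and the pieces of $n$ steps. After translation by a multiple of $\varepsilon$, a piece has one end on $\Phi_s$. Its other end lies on a fence with at most $N$ points that depends only on the family. A piece has $E\le2n$ steps, of which at most $2K$ point north. So its rows lie in a fixed range of length $O(N)$.

Number the points of a piece $0,\dots,E$, starting from the end on $\Phi_s$. Triangulate it by the triples
$$i\lambda,\qquad i\lambda+\lambda/2,\qquad\min\{(i+1)\lambda,E\},$$
where $2\le\lambda\le4n$, $i\ge0$ and $i\lambda+\lambda/2<E$.

Fix $\lambda$ and put $\lambda'=\min\{\lambda,N\}$. There are $O(n/\lambda)$ values of $i$. For each of them, the first vertex lies on a fixed line of constant $\delta$, in one of $O(N/\lambda')$ windows of $\lambda'$ rows. The other two vertices are within $\lambda$ steps and $O(\lambda')$ rows of it. Each lies on a fixed line of constant $\delta$ or on the end fence. Given the window and the type of the third vertex, all three vertices are therefore confined to fences of $O(\lambda')$ points. By (13), the cost of a family is
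$$\sum_\lambda O\Big(\frac n\lambda\cdot\frac N{\lambda'}\cdot\lambda'^2\Lambda\Big)=O(nN\Lambda^2).$$
By (14), all these defects together cost $O(T\Lambda^2)$.

*The linear system.* We have found $O(T\Lambda^8)$ pairs of nonnegative functions such that
$$A_H(\gamma)-r\big(k+1-j(\gamma)\big)=\sum_i\varphi_i(\gamma)\psi_i(H)$$
for all schedules $\gamma$ and all height functions $H$. Let $\mathcal E$ be the affine hull of the points $(\gamma,\varphi(\gamma))$, and consider
$$(f,\eta)\in\mathcal E,\qquad\eta\ge0,\qquad f\in\mathcal R_T,\qquad j(f)\le K.\tag{15}$$
An affine space needs no more equations than it has coordinates, so (15) has size $O(T\Lambda^8)$.

Every schedule extends to a solution of (15). Conversely, the affine identity
$$A_H(f)-r\big(k+1-j(f)\big)=\sum_i\eta_i\psi_i(H)$$
holds throughout $\mathcal E$. Every solution of (15) therefore satisfies (5). By Proposition 1, the projection of (15) is $\mathcal C_T$. ∎

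It remains to include the output of the unit.

**Theorem 2** *For a slow- or quick-start unit with the data of Sect. 2, the system consisting of (15), (1) and (4) is an extended formulation of the convex hull of the solutions of (1)–(4) with binary $u,v,w$. Its size is $O(T\log^8T)$. Every extended formulation of this hull has more than $T$ inequalities.*

*Proof* The lifting step is that of [11, Lemma 1]. Let $B_t(f)$ be the right side of (1). It is linear in $(u,v,w)$ and nonnegative on schedules. Let $f=\sum_\gamma\alpha_\gamma\gamma$ be a convex combination of schedules, and let $p$ satisfy (1). Write $p_t=\theta_tB_t(f)$ with $\theta_t\in[0,1]$. Then $(f,p)$ is the same convex combination of the feasible points $\big(\gamma,(\theta_tB_t(\gamma))_t\big)$. The equations (4) define $\widehat p$ and $e$ linearly, so they preserve this combination. Theorem 1 gives the first two claims.

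The $T$ shifts of a schedule with one startup, together with a constant schedule, are affinely independent in the variables $v$. So the hull has dimension at least $T$ and has a chain of at least $T+1$ nonempty faces. Their preimages form a strict chain of faces of any extension. Each step down the chain makes a new inequality tight, which gives at least $T$ inequalities tight at the preimage of a vertex. If there were no further inequality, the extension would be a translated cone, and it could not project onto a bounded set with more than one point. ∎

## 5 Problem size comparison

Table 1 compares the formulations discussed above. The two disjunctive ones follow from [1], using the first paragraph of the proof of Theorem 1 and Lemma 1, respectively.

**Table 1** Formulations for one unit on a periodic horizon

| Formulation | Exact for all data | Size |
|---|---|---|
| Constraints of [11], read modulo $T$ | No | $O(T)$ |
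| Disjunction on the state at one instant | Yes | $O(TM)$ |
| Disjunction on the number of startups | Yes | $O(T^2/M)$ |
| Theorem 2 | Yes | $O(T\log^8T)$ |
| Lower bound for exact formulations | – | $\Omega(T)$ |

The comparison is asymptotic, and we report no computational experiments. The bound counts variables and constraints, not nonzero coefficients, and the equations in (15) may be dense. For hourly models of a day or a week, the disjunctive formulations remain the practical choice.

## 6 Conclusion

The basic operation of a slow- or quick-start unit on a periodic horizon has an exact linear formulation of size $O(T\log^8T)$, for all constant minimum up and down times. Closing the horizon thus costs at most a polylogarithmic factor over the formulation of [11], although it can create exponentially many facets in the original variables. As in [11], ramping limits are not part of the hull. Whether the logarithmic factor can be removed remains open.
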